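# Size of Voronoi diagrams and Medial-Axis estimators under codimension conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Medial-axis estimators are extracted from the Voronoi diagram of a sample, which for $n$ points of $\mathbb R^d$ can have order $n^{\lceil d/2\rceil}$ faces. We prove that for random samples the exponent is controlled by the codimension of the data, whatever the ambient dimension. If the points are iid with a bounded density on a compact Lipschitz submanifold of codimension $c$, the expected number of faces is $O(n^{2c+1})$. It is $O(n^{c+2})$ if the submanifold is real-analytic. No genericity is assumed, and any bounded iid noise, independent of the points, may be added. The constants depend on $d$. An example with order $n^{\lceil c/2\rceil}$ faces shows that the best exponent grows linearly with $c$; its exact value remains open. We also study the estimator pruned at a fixed level. After a small Gaussian perturbation of size $\delta$ of any $n$ points of the unit ball, it has $O((\sqrt{\ln n}/\delta)^{(d-1)/2})$ faces in expectation, and this power of $\delta$ is sharp.

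**Keywords:** Geometric Inference, Manifold Learning, Skeleton, Delaunay Triangulation.

## 1 Introduction

The medial axis of a set $S\subset\mathbb R^d$, introduced in [6], consists of the points with several nearest points on $\partial S$. In practice $\partial S$ is replaced by a finite set $P$. Let $\Gamma_P(x)$ denote the set of the points of $P$ nearest to $x$. We call the distinct sets $\Gamma_P(x)$ the *cells* of $P$. They are in bijection with the faces of the Voronoi diagram. We put

$$N(P)=\#\{\text{cells of }P\},\qquad N_\rho(P)=\#\{\text{cells of }P\text{ of diameter at least }\rho\}.$$

Aaron [1] estimates the medial axis by keeping the points $x$ of an estimate of $S$ for which $\operatorname{diam}\Gamma_P(x)\ge\rho$. The estimator is thus carried by $N_\rho(P)$ Voronoi faces. Her Section 3.3 proposes it as a way to recover a submanifold $M$, of any codimension, from a sample of $M\oplus rB$. The algorithm starts from the Voronoi diagram of the whole sample. One therefore needs to know how large this diagram is when the data lie on or near a submanifold.

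The upper bound theorem [22] gives $N(P)=O(n^{\lceil d/2\rceil})$ for $n$ points, and points on a curve can reach this order. At the other extreme, a uniform sample of a ball has a diagram of linear expected size [14].

Between these cases, most published results concern surfaces of $\mathbb R^3$. Well-spaced samples of a fixed surface give $O(n^{3/2})$ faces, and this is attained on a cylinder [16, 17]. The size is near-linear for well-spaced or random samples of generic surfaces [4, 9], and for random samples of cylinders [10] and polyhedra [19]. In higher dimension, a tight bound is known for well-spaced samples of polyhedra [3].

For general submanifolds of codimension $c$, Amenta [2] raised the question and suggested the answer $O(n^{\lceil (c+1)/2\rceil})$. The cylinder of [16] rules this out for arbitrary well-spaced samples, so random samples are the natural setting. We know of no published improvement on the upper bound theorem that covers all smooth submanifolds of a given codimension $c\ge2$.

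Our main result, Theorem 1, proves the qualitative part of this prediction for iid samples with bounded density: **the exponent is bounded by a function of the codimension alone, and it grows linearly with the codimension.** For compact Lipschitz submanifolds, boundary allowed, the best exponent $e(d,c)$ satisfies

$$\lceil c/2\rceil\ \le\ e(d,c)\ \le\ 2c+1\qquad\text{for all } d>c\ge1. \tag{1}$$

In the real-analytic case the upper bound becomes $c+2$. For instance, the expected size in codimension two is $O(n^5)$ in every fixed dimension. We do not reach the exponent suggested in [2]. Our two bounds improve on the upper bound theorem when $d\ge4c+3$ and $d\ge 2c+5$ respectively.

Our second result, Theorem 2, concerns the pruned diagram of an arbitrary bounded point set after a small Gaussian perturbation. In [1] a sample is described by its distance $\varepsilon$ to $\partial S$ and by its spacing $h$, and $\varepsilon$ has the same weight as $h^2$ in the error bound. For a fixed pruning level, we show that displacements of order $h^2$ bring the expected number of faces down to $h^{-(d-1)}$, up to logarithms. This is the number of pieces of size $h$ in a hypersurface. The closest results we know concern perturbed convex hulls [11], and in particular the planar bound of [20].

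Several ingredients have a history. Lemma 1 leads to a leave-one-out inequality in the spirit of Efron [15]. Lemma 3 uses a maximal determinant argument of quantitative Helly type (see [5]). Expanding the moments of an overlap function is familiar from the Kakeya problem [8]. Theorem 2 combines protected simplices [7], a conditional gap estimate like that of [20], and the packing argument of Dudley [13].

Section 2 contains the hypotheses, the two theorems and their proofs. Section 3 applies them to three sampling models. Section 4 gives the lower bounds.

## 2 Sampling hypotheses and main results

We fix $d\ge2$ and $1\le c\le d-1$, and we put $p=d-c$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. The closed ball is written $B(x,r)$, and $|\cdot|_k$ is the $k$-dimensional volume. A *body* is a compact convex set with nonempty interior that is symmetric about the origin. By John's theorem [21], every body $K$ satisfies $E\subset K\subset\sqrt d\,E$ for some centered ellipsoid $E$.

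**Definition 1.** *A probability measure $\mu$ is $(A,p)$-diffuse if $\mu(B(x,r))\le Ar^p$ for all $x\in\mathbb R^d$ and $r>0$.*

This is Frostman's condition. It involves no smoothness and no lower bound on the mass.

**Definition 2.** *A $p$-dimensional $\mathcal C^1$ submanifold $M$, not necessarily closed, has order at most $b$ if almost every affine subspace of dimension $c$ meets $M$ in at most $b$ points.*

The order is invariant under affine bijections. Crofton's formula [18, 3.2.26] expresses the $p$-volume as an integral of these intersection numbers, so order at most $b$ implies

$$|M\cap B(x,r)|_p\le C\,b\,r^p. \tag{2}$$

Compact real-analytic submanifolds have finite order. So does the smooth $p$-dimensional part of a compact subanalytic set of dimension $p$. Indeed, the sections of such sets by affine subspaces have a uniformly bounded number of connected components [12], and almost every section by a subspace of dimension $c$ is finite.

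A finite set $P$ is in *general position* if no $d+1$ of its points lie in a hyperplane and no $d+2$ lie on a sphere. If moreover $\#P\ge d+1$, its cells are the vertex sets of the faces of the Delaunay triangulation. We write $T(P)$ for the set of $d$-simplices of this triangulation.

The *power function* of a $d$-simplex is the unique function of the form $\|x\|^2+(\text{affine})$ that vanishes at its vertices. A simplex with vertices in $P$ belongs to $T(P)$ exactly when its power function is nonnegative on $P$.

### 2.1 The whole diagram

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be iid with law $\mu$ on $B(0,1)$. Let $\xi_1,\dots,\xi_n$ be iid, independent of the $Z_i$, with any law on $B(0,1)$; the case $\xi_i=0$ is allowed. Put $\mathcal X_n=\{Z_i+\xi_i : 1\le i\le n\}$.*

*(i) If $\mu$ is $(A,p)$-diffuse, then*
$$\mathbb E\,N(\mathcal X_n)\le C\,A\,n^{2c+1}.$$

*(ii) If $\mu$ has a density bounded by $f_1$ on a $p$-dimensional submanifold of order at most $b$, then*
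$$\mathbb E\,N(\mathcal X_n)\le C\,b\,f_1\,n^{c+2}.$$

The proof has two parts. We first show that a fixed enlargement of an average Delaunay simplex has mass at least of order $1/n$. We then show that few simplices with disjoint interiors, built on $n$ vertices, can have this property.

For a $d$-simplex $\sigma$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$, put

$$\sigma^*=\{x:\ \max_i|\lambda_i(x)|\le1\},\qquad D_\sigma=\sigma-\sigma,\qquad \sigma^{(\kappa)}=\sigma+\kappa D_\sigma .$$

If $x_0,\dots,x_d$ are the vertices, then $D_\sigma=\{\sum a_ix_i:\sum a_i=0,\ \sum|a_i|\le2\}$. Hence

$$\sigma^*-\sigma^*\subset(d+1)D_\sigma\qquad\text{and}\qquad\sigma^*\subset\sigma^{(d+1)}. \tag{3}$$

**Lemma 1.** *If $P$ is in general position and $\#P\ge d+2$, then*

$$\#T(P)\le(d+2)\sum_{x\in P}\#\{\sigma'\in T(P\setminus\{x\}):\ x\in\sigma'^*\}.$$

*Proof.* Let $\sigma\in T(P)$ have vertices $x_0,\dots,x_d$ and power function $f$. Put $\Lambda(x)=\max_i|\lambda_i(x)|$, which is positive. Among the points of $P$ that are not vertices of $\sigma$, choose $y$ minimizing $f/\Lambda$. Call the minimum $s$.

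If $\Lambda(y)\le1$, associate with $\sigma$ the pair $(x,\sigma')=(y,\sigma)$.

Otherwise choose $j$ with $|\lambda_j(y)|=\Lambda(y)>1$. Let $\sigma'$ be obtained from $\sigma$ by replacing $x_j$ with $y$. Its power function is

$$f'=f-\frac{f(y)}{\lambda_j(y)}\lambda_j .$$

At every point of $P$ that is not a vertex of $\sigma$ we have $f'\ge f-s\Lambda\ge0$. Thus $\sigma'\in T(P\setminus\{x_j\})$. Moreover

$$x_j=\frac1{\lambda_j(y)}\,y-\sum_{i\ne j}\frac{\lambda_i(y)}{\lambda_j(y)}\,x_i$$

is an affine combination with coefficients in $[-1,1]$, so $x_j\in\sigma'^*$. Associate with $\sigma$ the pair $(x,\sigma')=(x_j,\sigma')$.

In both cases, the vertices of $\sigma$ are among $x$ and the vertices of $\sigma'$. Each pair is therefore used at most $d+2$ times. $\square$

In Lemma 2 and Proposition 1, $T$ is any family of $d$-simplices with disjoint interiors whose vertices belong to a set of $n$ points of $B(0,3)$.

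**Lemma 2.** *Let $\kappa>0$ depend only on $d$. For every affine subspace $L$ of dimension $p$,*

$$\sum_{\sigma\in T}|L\cap\sigma^{(\kappa)}|_p\le C\,n^c .$$

*Proof.* After a translation, $L$ is a linear subspace and the simplices lie in a ball $B$ of radius $3$. Let $\pi$ be the orthogonal projection on $L^\perp$, which has dimension $c$. We only consider simplices for which $L\cap\sigma^{(\kappa)}$ contains a point $z$.

Choose $c$ vertices $y_1,\dots,y_c$ of $\sigma$ that maximize $\Delta=|\det(\pi y_1,\dots,\pi y_c)|$. Call this tuple the *label* of $\sigma$. We have $\Delta>0$ because $\pi\sigma$ has nonempty interior in $L^\perp$. By Cramer's rule,

$$\pi\sigma\subset\Pi=\Big\{\sum_i a_i\,\pi y_i:\ |a_i|\le1\Big\}.$$

So all the simplices with a given label lie in $B\cap\pi^{-1}(\Pi)$, whose volume is at most $C\Delta$.

We now bound their volumes from below. Since $\pi y_i=\pi(y_i-z)$ and $y_i-z\in(\kappa+1)D_\sigma$, we have $|\pi D_\sigma|_c\ge\Delta/C$. Above each point of $\frac12\pi D_\sigma$, the body $D_\sigma$ contains a translate of $\frac12(D_\sigma\cap L)$. Therefore

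$$|D_\sigma|_d\ge2^{-d}\,|\pi D_\sigma|_c\,|D_\sigma\cap L|_p .$$

The ratio $|D_\sigma|_d/|\sigma|_d$ depends only on $d$. Also $L\cap\sigma^{(\kappa)}\subset z+(2\kappa+1)(D_\sigma\cap L)$. It follows that

$$\Delta\,|L\cap\sigma^{(\kappa)}|_p\le C\,|\sigma|_d .$$

As the interiors are disjoint, the simplices with a given label contribute at most $C$ to the sum. There are at most $n^c$ labels. $\square$

Lemma 2 would suffice if $\mu$ had a bounded density on an affine subspace. A diffuse measure need not even have tangent spaces. The next lemma uses the simplices themselves to produce the subspaces.

**Lemma 3.** *There is a constant $\kappa=\kappa(d)$ with the following property. To each $c$-tuple $\tau$ of $d$-simplices whose sets $\sigma^*$ have a common point, one can attach affine subspaces $L_I(\tau)$ of dimension $p$, indexed by the $p$-subsets $I$ of $\{1,\dots,d\}$, such that the following holds.*

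*If $\mu$ is $(A,p)$-diffuse and $\sigma_0^*\cap\dots\cap\sigma_c^*\neq\emptyset$, then for some $i$ and $I$,*

$$\mu(\sigma_0^*\cap\dots\cap\sigma_c^*)\le C\,A\,|L_I(\tau_i)\cap\sigma_i^{(\kappa)}|_p,\qquad\text{where }\tau_i=(\sigma_l)_{l\ne i}.$$

*Proof.* Let $\pi_I:\mathbb R^d\to\mathbb R^I$ be the coordinate projection and let $G_I$ be its kernel, of dimension $c$.

*Construction of the subspaces.* Given $\tau$, fix a point $v_\tau\in\bigcap_{\sigma\in\tau}\sigma^*$ and put $K_\tau=\bigcap_{\sigma\in\tau}D_\sigma$. Fix a John ellipsoid of $K_\tau$. For $u\in\mathbb R^I$, let $s(u)$ be the point of $\pi_I^{-1}(u)$ of least norm, for the Euclidean norm defined by this ellipsoid. The map $s=s_{\tau,I}$ is linear, and

$$\pi_I\circ s=\mathrm{id},\qquad s(\pi_IK_\tau)\subset\sqrt d\,K_\tau. \tag{4}$$

Define $L_I(\tau)=v_\tau+s(\mathbb R^I)$.

*Choice of $I$.* Let $z\in\bigcap_{l=0}^c\sigma_l^*$ and $K=\bigcap_{l=0}^cD_{\sigma_l}$. By (3), $\bigcap_l\sigma_l^*\subset z+(d+1)K$. Let $w_1\ge\dots\ge w_d$ be the semi-axes of a John ellipsoid of $K$. The set $z+(d+1)K$ is covered by $Cw_1\cdots w_p/w_p^p$ balls of radius $w_p$. Its mass is thus at most $CAw_1\cdots w_p$.

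On the other hand, $K$ contains a $p$-dimensional ellipsoid with semi-axes $w_1,\dots,w_p$. By the Cauchy–Binet formula, some $\pi_I$ preserves at least a fraction $\binom dp^{-1/2}$ of its $p$-volume. For this $I$,

$$\mu(\sigma_0^*\cap\dots\cap\sigma_c^*)\le C\,A\,|\pi_IK|_p. \tag{5}$$

*Choice of $i$.* Consider the $c+1$ bodies $S_l=D_{\sigma_l}\cap G_I$ of $G_I$ and their polar bodies $S_l^\circ$. In $\bigcup_lS_l^\circ$, choose $c$ linear forms $\phi_1,\dots,\phi_c$ whose determinant has maximal absolute value. Assign to each of them an index $l$ such that it belongs to $S_l^\circ$. Some index $i$ is left unassigned.

By Cramer's rule, each $\phi\in S_i^\circ$ is a combination of $\phi_1,\dots,\phi_c$ with coefficients in $[-1,1]$. Hence $|\phi|\le c$ on $\bigcap_{l\ne i}S_l$, which gives

$$K_{\tau_i}\cap G_I\subset c\,D_{\sigma_i}. \tag{6}$$

*Conclusion.* Write $s=s_{\tau_i,I}$ and $v=v_{\tau_i}$. If $x\in K_{\tau_i}$, then by (4) the vector $s\pi_Ix-x$ belongs to $G_I$ and to $(1+\sqrt d)K_{\tau_i}$. By (6),

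$$s\pi_Ix-x\in C\,D_{\sigma_i}\qquad\text{for all }x\in K_{\tau_i}. \tag{7}$$

Since $K\subset K_{\tau_i}\cap D_{\sigma_i}$, we obtain $s\pi_IK\subset CD_{\sigma_i}$.

By (3) we also have $z-v\in(d+1)K_{\tau_i}$. So (7) shows that the point $z'=v+s\pi_I(z-v)$ of $L_I(\tau_i)$ lies in $z+CD_{\sigma_i}$. As $z\in\sigma_i^{(d+1)}$, there is $\kappa=\kappa(d)$ such that

$$z'+s\pi_IK\subset L_I(\tau_i)\cap\sigma_i^{(\kappa)}.$$

The set on the left projects onto a translate of $\pi_IK$, so its $p$-volume is at least $|\pi_IK|_p$. We conclude with (5). $\square$

**Proposition 1.** *Put $(a,q)=(A,c)$ in case (i) of Theorem 1, and $(a,q)=(bf_1,1)$ in case (ii). Then*

$$\sum_{\sigma\in T}\mu(\sigma^*)\le C\,\big(a\,n^c\,(\#T)^q\big)^{1/(q+1)}. \tag{8}$$

*The same bound holds for the convolution of $\mu$ with any probability measure.*

*Proof.* (i) Put $m=\sum_{\sigma\in T}\mathbf 1_{\sigma^*}$. Jensen's inequality gives

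$$\Big(\sum_{\sigma\in T}\mu(\sigma^*)\Big)^{c+1}\le\int m^{c+1}d\mu=\sum_{(\sigma_0,\dots,\sigma_c)\in T^{c+1}}\mu(\sigma_0^*\cap\dots\cap\sigma_c^*).$$

Apply Lemma 3 to each nonzero term, and group the terms according to $(i,I,\tau_i)$. There are at most $C(\#T)^c$ groups. Within a group the subspace $L_I(\tau_i)$ is fixed and only $\sigma_i$ varies. By Lemma 2, each group contributes at most $CAn^c$.

(ii) Let $M$ be the submanifold, and let $T_vM$ be its linear tangent space at $v$. Put $g_\sigma(v)=|D_\sigma\cap T_vM|_p$. Let $\Phi$ be an affine map sending $\sigma$ to a fixed regular simplex.

The linear part of $\Phi$ sends $D_\sigma$ to a fixed body. So the Jacobian of $\Phi$ along $T_vM$ is at least $1/(Cg_\sigma(v))$. The set $\Phi(\sigma^*)$ is fixed and bounded, and $\Phi(M)$ has order at most $b$. By the area formula and (2),

$$\int_{\sigma^*}\frac{d\mu}{g_\sigma}\le Cf_1\,|\Phi(M)\cap\Phi(\sigma^*)|_p\le C\,bf_1 .$$

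If $v\in\sigma^*$, then $v+D_\sigma\subset\sigma^{(d+2)}$ by (3). The Cauchy–Schwarz inequality now gives

$$\mu(\sigma^*)^2\le Cbf_1\int_{\sigma^*}g_\sigma\,d\mu\le Cbf_1\int|(v+T_vM)\cap\sigma^{(d+2)}|_p\,d\mu(v).$$

Sum over $\sigma$ and apply Lemma 2 for each $v$. We get $\sum_\sigma\mu(\sigma^*)^2\le Cbf_1n^c$. A second use of Cauchy–Schwarz gives (8).

Neither argument uses the position of the support of $\mu$. So (8) holds for all translates of $\mu$, and by averaging it holds for convolutions. $\square$

Samples of a submanifold may fail to be in general position. We deal with this through the following form of the classical semicontinuity of face numbers.

**Lemma 4.** *Let $n\ge d+1$. For each $k$, let $P^k=\{x_1^k,\dots,x_n^k\}$ be $n$ points in general position, and assume that $x_i^k\to x_i$. Then $P=\{x_1,\dots,x_n\}$ satisfies $N(P)\le2^{d+1}\liminf_k\#T(P^k)$.*

*Proof.* Pass to a subsequence that realizes the lower limit and along which $T(P^k)$ is constant as a family of index sets.

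For each cell $F$ of $P$, choose $o$ with $F=\Gamma_P(o)$ and put $f_F(x)=\|x-o\|^2-d(o,P)^2$. This function is nonnegative on $P$, and its zero set in $P$ is $F$. Let $J=\{i:x_i\in F\}$ and let $z^k$ be the average of the $x_i^k$ over $i\in J$. Write $z^k=\sum_ia_i^kx_i^k$ as a convex combination of the vertices of a simplex of $T(P^k)$.

The power function of this simplex is nonnegative on $P^k$ and differs from $f_F$ by an affine function. Hence

$$\sum_ia_i^kf_F(x_i^k)\le\frac1{\#J}\sum_{i\in J}f_F(x_i^k),$$

and the right side tends to $0$. Extract again so that $a^k\to a$ for every $F$. The set $\theta(F)=\{i:a_i>0\}$ is contained in $J$, and it indexes a face of a simplex of $T(P^k)$.

It remains to show that $\theta$ is injective. Suppose $\theta(F)=\theta(F')$. The affine function $f_{F'}-f_F$ vanishes at $x_i$ for $i\in\theta(F)$. It therefore vanishes at $\sum a_ix_i$, which is the average of the $x_i$ over $i\in J$. It is nonnegative on $F$, so it vanishes on $F$. Thus $F\subset F'$, and $F=F'$ by symmetry. $\square$

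*Proof of Theorem 1.* We have $a\ge1/C$: apply Definition 1 or (2) to $B(0,1)$. So we may assume that $n\ge d+1$.

Let $U_i$ be independent uniform points of $B(0,1)$, independent of the $Z_i$ and $\xi_i$. For an integer $k\ge1$, the points $Z_i+\xi_i+U_i/k$ lie in $B(0,3)$ and are almost surely in general position. Their law $\nu$ is a convolution of $\mu$. Let $T_n$ be the set of Delaunay $d$-simplices of the first $n$ of them, and put $t_n=\mathbb E\,\#T_n$.

Apply Lemma 1 to $n+1$ points, and note that each point is independent of the triangulation of the others. With Proposition 1 and Jensen's inequality, we obtain

$$t_{n+1}\le(d+2)(n+1)\,\mathbb E\sum_{\sigma\in T_n}\nu(\sigma^*)\le C_1(n+1)\big(a\,n^c\,t_n^{\,q}\big)^{1/(q+1)}, \tag{9}$$

where $C_1$ depends only on $d$.

Put $e=c+q+1$ and $\beta=\max(1,C_1^{q+1}a)$. We claim that $t_n\le\beta n^e$. This holds for $n=d+1$, since $t_{d+1}=1$. If it holds for $n$, then (9) and the identity $(c+qe)/(q+1)=e-1$ give

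$$t_{n+1}\le\beta\,(n+1)\,n^{e-1}\le\beta\,(n+1)^e .$$

The bound does not depend on $k$. Let $k\to\infty$ and apply Lemma 4 and Fatou's lemma. We get $\mathbb E\,N(\mathcal X_n)\le Ca\,n^e$. Finally, $e=2c+1$ in case (i) and $e=c+2$ in case (ii). $\square$

### 2.2 The pruned diagram

The initial points are now arbitrary, and the only randomness is the noise. Let $G_i$ be independent standard Gaussian vectors of $\mathbb R^d$. Fix $C_0=C_0(d)\ge1$ such that

$$\mathbb P\big(\|G_1\|>C_0\sqrt{\ln n}\big)\le n^{-(d+2)}\qquad\text{for all }n\ge2. \tag{10}$$

**Theorem 2.** *Let $n\ge d+2$ and $x_1,\dots,x_n\in B(0,1)$. Assume that $0<\delta\le1/\sqrt{\ln n}$ and $\delta/\sqrt{\ln n}\le\rho\le1$. Put $X_i=x_i+\delta G_i$ and $\mathcal X_n=\{X_1,\dots,X_n\}$. Then*

$$\mathbb E\,N_\rho(\mathcal X_n)\le C\,\rho^{-\frac{d+1}2}\left(\frac{\sqrt{\ln n}}{\delta}\right)^{\frac{d-1}2}.$$

*Proof.* Put $t=\delta/(4\sqrt{\ln n})$ and $R=C_0+2$. Note that $t\le\rho/4$. The points are almost surely in general position. So it suffices to count the simplices of $T(\mathcal X_n)$ of diameter at least $\rho$.

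Call such a simplex *typical* if each of its vertices satisfies $\|X_i-x_i\|\le C_0\delta\sqrt{\ln n}$. By (10), the expected number of the other ones is at most $1$.

Call a $d$-simplex with vertices in $\mathcal X_n$, circumcenter $o$ and circumradius $r$ *protected* if:

1. its vertices lie in $B(0,R)$;
2. its diameter is at least $\rho/2$;
3. every other point of $\mathcal X_n$ is at distance at least $r+t$ from $o$.

We first prove that

$$\mathbb E\,\#\{\text{typical simplices}\}\le C\,\mathbb E\,\#\{\text{protected simplices}\}. \tag{11}$$

Fix $d+1$ indices and condition on the remaining points. Write the selected points as $o+ru_0,\dots,o+ru_d$, with $\|u_i\|=1$. By the spherical Blaschke–Petkantschin formula [23, Theorem 7.3.1], Lebesgue measure on $(\mathbb R^d)^{d+1}$ becomes a constant multiple of

$$r^{d^2-1}\,|\operatorname{conv}(u_0,\dots,u_d)|_d\;do\,dr\,du_0\cdots du_d .$$

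A typical simplex has $r\ge\rho/2\ge2t$. The injective map $(o,r,u)\mapsto(o,r-t,u)$ turns it into a protected simplex. Under this map, the factor $r^{d^2-1}$ is multiplied by at least $2^{1-d^2}$. The Gaussian density of each vertex is multiplied by at least

$$\exp\left(-\frac{2tC_0\delta\sqrt{\ln n}+t^2}{2\delta^2}\right)\ge e^{-C_0}.$$

Integrating, and summing over the choices of indices, proves (11).

We now bound the number of protected simplices deterministically. Put $\hat x=(x,\|x\|^2)\in\mathbb R^{d+1}$. Let $Q$ be the convex hull of the points $\hat x$ with $x\in\mathcal X_n\cap B(0,R)$. For a protected simplex $\sigma$, let $\hat\sigma$ be the convex hull of its lifted vertices, and put

$$w_\sigma=\frac{(2o,-1)}{\sqrt{1+4\|o\|^2}}.$$

Let $z\in\hat\sigma$, and let $y\in\mathcal X_n$ be a point that is not a vertex of $\sigma$. Since $\|o\|\le R+r$ and $r\ge\rho/4$,

$$\langle w_\sigma,z-\hat y\rangle=\frac{\|y-o\|^2-r^2}{\sqrt{1+4\|o\|^2}}\ge\frac{2rt}{1+2R+2r}\ge\frac{\rho t}{C}. \tag{12}$$

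The same scalar product is zero when $y$ is a vertex of $\sigma$. So $w_\sigma$ is an outer unit normal of $Q$ along $\hat\sigma$.

Let $m_\sigma$ be the image of $\hat\sigma$ under the homothety of ratio $1/2$ about its barycenter. Its points have all their barycentric coordinates at least $1/(2d+2)$. Take distinct protected simplices $\sigma,\sigma'$ and points $z\in m_\sigma$, $z'\in m_{\sigma'}$. Each simplex has a vertex that the other lacks. By (12), both $\langle w_\sigma,z-z'\rangle$ and $\langle w_{\sigma'},z'-z\rangle$ are at least $\rho t/C$. Therefore

$$\|(z+w_\sigma)-(z'+w_{\sigma'})\|^2\ge4\langle z-z',w_\sigma-w_{\sigma'}\rangle\ge\eta^2,\qquad\text{with }\eta=\frac{\sqrt{\rho t}}{C}\le1 .$$

Each set $m_\sigma+w_\sigma$ contains a segment of length $\rho/4$. So it contains at least $\rho/(4\eta)$ points at mutual distances at least $\eta$. Taken over all $\sigma$, these points remain $\eta$-separated, and all of them are at distance exactly $1$ from $Q$.

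The open balls of radius $\eta/2$ around them are disjoint and lie in the shell $\{x:|d(x,Q)-1|\le\eta/2\}$. By Steiner's formula this shell has volume at most $C\eta$. Hence there are at most $C\eta^{-d}$ points. The number of protected simplices is thus at most

$$C\rho^{-1}\eta^{-(d-1)}\le C\rho^{-\frac{d+1}2}\,t^{-\frac{d-1}2}.$$

Together with (11), this proves the theorem. $\square$

## 3 Applications for different models

In the first two models the sample is drawn on a submanifold, then on a tube around it. In the third model it is an arbitrary set of points close to $\partial S$. Since $N$ is invariant under similarities, the restriction to the unit ball in Theorem 1 only affects the constants.

### 3.1 Sample randomly drawn on a submanifold

Let $M$ be a compact Lipschitz submanifold of dimension $p$, possibly with boundary. Using finitely many bi-Lipschitz charts, we find a constant $C_M$ such that

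$$C_M^{-1}s^p\le|M\cap B(x,s)|_p\le C_Ms^p\qquad\text{for }x\in M,\ 0<s\le1. \tag{13}$$

After enlarging $C_M$, the upper bound holds for all $x\in\mathbb R^d$ and all $s>0$.

**Corollary 1.** *Let $\mathcal X_n$ be an iid sample with a bounded density on $M$. Then $\mathbb E\,N(\mathcal X_n)=O(n^{2c+1})$. If $M$ is real-analytic, or more generally subanalytic, then $\mathbb E\,N(\mathcal X_n)=O(n^{c+2})$. Both bounds hold uniformly after adding any iid noise of norm at most $1$ that is independent of the sample.*

*Proof.* By (13) the law is $(A,p)$-diffuse for some $A$. In the subanalytic case it is carried by the smooth $p$-dimensional part of $M$, which has finite order. Apply Theorem 1. $\square$

### 3.2 Sample randomly drawn on a tube

We now take the model of [1, Section 3.3], in which the support is $M\oplus rB=\{x:d(x,M)\le r\}$. The bound is uniform in $r$, so $r$ may tend to zero at any speed as $n$ grows.

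**Corollary 2.** *Let $M$ be as in Section 3.1 and let $0<r\le1$. Let $\mathcal X_n$ be an iid sample on $M\oplus rB$ with density at most $f_1/|M\oplus rB|_d$. Then $\mathbb E\,N(\mathcal X_n)\le C'f_1\,n^{2c+1}$, where $C'$ depends only on $M$ and $d$.*

*Proof.* Here $C'$ may change from line to line. Take a maximal $r$-separated subset of $M$. By (13) it has at least $r^{-p}/C'$ points, and a ball of radius $3s$ with $s\ge r$ contains at most $C'(s/r)^p$ of them. The balls of radius $2r$ around these points cover the tube. The open balls of radius $r/2$ are disjoint and lie in the tube. Hence

$$|M\oplus rB|_d\ge r^c/C'\qquad\text{and}\qquad|(M\oplus rB)\cap B(x,s)|_d\le C's^pr^c\quad\text{for }s\ge r.$$

The second inequality also holds for $s\le r$, since then $s^d\le s^pr^c$. So the law is $(C'f_1,p)$-diffuse, and Theorem 1 applies. $\square$

### 3.3 Perturbed sample of $\partial S$

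In the terminology of [1], $\mathcal Y$ is an $(\varepsilon,h)$-estimation of $\partial S$ if every point of $\mathcal Y$ is within $\varepsilon$ of $\partial S$ and every point of $\partial S$ is within $h$ of $\mathcal Y$.

**Corollary 3.** *Let $\mathcal Y\subset B(0,1)$ be an $(\varepsilon,h)$-estimation of $\partial S$ with $n\ge d+2$ points, and let $0<h^2\le\rho\le1$. Let $\mathcal Y'$ be obtained by adding $h^2G_i/\sqrt{\ln n}$ to the $i$-th point. With probability at least $1-n^{-(d+1)}$, the set $\mathcal Y'$ is an $(\varepsilon+C_0h^2,\,h+C_0h^2)$-estimation of $\partial S$. Moreover*

$$\mathbb E\,N_\rho(\mathcal Y')\le C\,\rho^{-\frac{d+1}2}\,h^{-(d-1)}\,(\ln n)^{\frac{d-1}2}.$$

*Proof.* The first assertion follows from (10). The second is Theorem 2 with $\delta=h^2/\sqrt{\ln n}$. $\square$

For the deterministic samples of [1, Section 3.1], $h$ is of order $n^{-1/(d-1)}$. For fixed $\rho$, the pruned diagram of the perturbed sample then has $O(n(\ln n)^{(d-1)/2})$ faces in expectation. Without the perturbation this fails: the helical sample of a cylinder in [16] has order $n^{3/2}$ Delaunay edges of length bounded below.

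## 4 Lower bounds

### 4.1 Dependence on the codimension

We use a cylinder over the classical moment curve:

$$M=\{(s,s^2,\dots,s^{c+1},u):\ s\in[0,1],\ u\in[0,1]^{p-1}\}\subset\mathbb R^d .$$

It is a compact semialgebraic Lipschitz submanifold with boundary, so both bounds of Corollary 1 apply to it.

**Proposition 2.** *Put $k=\lceil c/2\rceil$. An iid uniform sample of $M$ almost surely satisfies $N(\mathcal X_n)\ge\binom nk$.*

*Proof.* Almost surely the first coordinates of the sample points are distinct. Choose $k$ of the points, with first coordinates $s_1,\dots,s_k$. Since $2k\le c+1$, the polynomial $\prod_i(s-s_i)^2$ is the restriction to $M$ of an affine function $\ell$. This function vanishes at the chosen points and is positive at the other sample points.

The chosen points are affinely independent, by the Vandermonde determinant. So some function $f=\|x\|^2+(\text{affine})$ vanishes at all of them. For large $\Lambda$, the function $f+\Lambda\ell$ attains its minimum over $\mathcal X_n$ exactly at the chosen points. It has the form $\|x-o\|^2+\text{constant}$, so these points form the cell $\Gamma_{\mathcal X_n}(o)$. $\square$

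Together with Corollary 1, this proves (1).

### 4.2 Dependence on the noise

We use grids on two skew subspaces, a standard source of large Delaunay triangulations (compare [3, 16]).

**Proposition 3.** *For every small enough $h>0$, there are $n\asymp h^{-\lceil(d-1)/2\rceil}$ points of $B(0,1)$ whose Gaussian perturbation $\mathcal X_n$, of size $\delta=h^2/(10C_0\sqrt{\ln n})$, satisfies*

$$\mathbb E\,N_{1/2}(\mathcal X_n)\ge C^{-1}\big(\delta\sqrt{\ln n}\big)^{-\frac{d-1}2}.$$

*Proof.* Put $j=\lceil(d-1)/2\rceil$. Take the points $(u,0,\frac12)$ and $(0,u',-\frac12)$, where $u\in h\mathbb Z^j$ and $u'\in h\mathbb Z^{d-1-j}$ have norm at most $1/2$.

For each pair $(u,u')$, the point $o=\big(u,u',(\|u'\|^2-\|u\|^2)/2\big)$ is equidistant from the two corresponding sites. Its squared distance to any other site is larger by at least $h^2$. All these distances are at most $2$, so the other sites are farther by at least $h^2/4$.

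By (10), with probability at least $1/2$ no site moves by more than $h^2/10$. The two sites then remain strictly nearer to $o$ than all the others. Move $o$ in a straight line toward the farther of the two, until they are equidistant. The balls centered at the moving point and passing through that site are nested, so no other site enters them.

The two sites therefore form a cell, of diameter at least $1/2$. There are at least $h^{-(d-1)}/C$ pairs $(u,u')$, which gives the result. $\square$

On these examples the bound of Theorem 2 is attained up to a factor of order $(\ln n)^{(d-1)/2}$.
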